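# Averaging regional δISS designs for recurrent neural networks: a convex condition for tanh neurons of bounded range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing matrix inequalities for the regional incremental input-to-state stability (δISS) of recurrent neural network control systems contain one sector parameter per neuron. The design problem is not convex in these parameters, so they are tuned by trial. This paper asks whether an average of designs obtained with different sector parameters is still δISS. The answer is yes for tanh neurons whose pre-activations are certified to stay within 10 of their nominal values, provided the designs share their decay parameter and locality weights. It is no if the range is unrestricted. As a consequence, one linear matrix inequality problem contains all such designs whose locality radii exceed a chosen threshold, and each of its solutions is δISS. For every sigmoid, we also determine within a factor √2 the largest pre-activation range on which the original inequalities imply δISS. For tanh around the origin, this range is found asymptotically as the sector approaches the global one, and it is exponentially larger than the range certified so far.

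## 1 Introduction

Recurrent neural networks (RNNs) are widely used as plant models in data-based control. Closed-loop δISS is valuable in this setting, since it bounds the distance between any two disturbed trajectories. Linear matrix inequality (LMI) conditions for global δISS or contraction are available [3,5], but bounded activations often make global properties unattainable.

Regional conditions address this difficulty. For the stability of an equilibrium they can be made convex through generalised sector conditions. This was done for saturations in [6], for piecewise-linear sectors in [7], where convex hulls of invariant ellipsoids are also treated, and for RNNs in [2].

Regional δISS was obtained by Ravasio, La Bella, Farina and Ballarino [1], and a condition of the same type is used in [4]. Each neuron receives a parameter $h_i\ge1$ and is confined to an interval on which the slope of its nonlinearity is at most $1/h_i$. The conditions are LMIs only once $H=\operatorname{diag}(h_i)$ is fixed. The procedure in [1] raises all the $h_i$ together, and its authors observe that unequal values may do better.

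It is therefore natural to ask whether the nonconvexity belongs to the property or only to its certificate: *is the average of designs certified with different matrices $H$ again δISS?* The contributions are the following.

*(i)* We introduce a sector condition that lets one neuron be shared among several values of $h_i$, and derive from it an LMI condition for regional δISS (Proposition 2).

*(ii)* For tanh neurons with locality radii at most 10, and a fixed decay parameter and fixed locality weights, we prove that all convex combinations of the designs of [1] are δISS. The constants do not depend on the dimensions. One LMI problem then covers all choices of $H$ with radii in a range $[r_{\min},10]$. Some upper bound on the radii is necessary (Theorem 3).

*(iii)* For every sigmoid, we locate within a factor $\sqrt2$ the largest radius for which the inequalities of [1], with free locality weights, imply δISS. For tanh around the origin and $h\to1$, it is asymptotic to $\sqrt{\bar v}\cosh\bar v$, where $\bar v$ is the radius used in [1] (Theorem 4).

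The proofs use a state-dependent metric, within the differential Lyapunov framework [9]. Pogromsky and Matveev [10] already used information on the forced trajectory to go beyond the incremental circle criterion, and piecewise-quadratic incremental analysis appears in [11]. Deducing contraction from the strict invariance of a thickened set is the idea of the Earle–Hamilton theorem [12], of which we use a real analogue. The lifting of the variables is that of disjunctive programming [8]. It normally yields only a relaxation, whereas here every relaxed solution is a valid controller.

Section 2 formulates the problem and Section 3 gives the sector condition. Sections 4 and 5 treat the convex design and the largest radius. Examples and conclusions follow in Sections 6 and 7, and the proofs are collected in the Appendix.

### Preliminaries

The Euclidean norm is $|\cdot|$, the $i$-th row of a matrix $G$ is $G_i$, and $\mathcal E(M)=\{y:y^\top My\le1\}$. For a diagonal matrix $U$, the symbol $U_i$ denotes its $i$-th diagonal entry. A system is δISS with respect to sets $\mathcal X$ and $\mathcal W$ if $\mathcal X$ is robustly positively invariant (RPI) and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

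$$|\Delta z(k)|\le\beta(|\Delta z(0)|,k)+\gamma\big(\sup\nolimits_l|\Delta w(l)|\big)$$

for any two solutions starting in $\mathcal X$ with disturbances in $\mathcal W$. Here $\Delta$ denotes their difference.

## 2 Problem statement

### 2.1 The plant model

Consider the RNN class of [1],

$$x^+=Ax+Bu+Dw+B_q\,q(\tilde Ax+\tilde Bu+\tilde Dw),\tag{1}$$

with $\nu$ neurons and $q_i(s)=s-\sigma_i(s)$. We need the following properties of the sigmoids $\sigma_i$.

**Assumption 1.** Each $q_i$ is continuously differentiable, with $q_i(0)=q_i'(0)=0$. Its derivative is strictly decreasing on $(-\infty,0]$, strictly increasing on $[0,\infty)$, and tends to 1 at $\pm\infty$. □

**Assumption 2.** The disturbance lies in $\mathcal E(Q_w)$, with $Q_w\succ0$. A nominal solution $(\bar x(k),\bar u(k))$ of (1) with $w=0$ is given, and $c(k)=\tilde A\bar x(k)+\tilde B\bar u(k)$ satisfies $|c_i(k)|\le\bar c_i$. □

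Both assumptions hold throughout. The nominal solution may be a setpoint or the centre of a tube. Under $u=\bar u+Kz$, the error $z=x-\bar x$ obeys

$$z^+=(A+BK)z+Dw+B_q[q(c+v)-q(c)],\qquad v=(\tilde A+\tilde BK)z+\tilde Dw.\tag{2}$$

A pair $(Q,Z)$ with $Q\succ0$ is called *valid* if (2), with $K=ZQ^{-1}$, is δISS with respect to $\mathcal E(Q^{-1})$ and $\mathcal E(Q_w)$. We write $\|z\|^2=z^\top Q^{-1}z$ for states and $\|w\|^2=w^\top Q_ww$ for disturbances.

### 2.2 The existing design conditions

Define the following matrices, which are affine in $(Q,Z)$:

$$F=[\,AQ+BZ\;\;D\,],\qquad G=[\,\tilde AQ+\tilde BZ\;\;\tilde D\,],\qquad \Xi_t=\operatorname{diag}(tQ,(1-t)Q_w).$$

Fix a decay parameter $\lambda\in[0,1)$ and locality weights $\pi_i\in[0,1]$. For diagonal $H\succeq I$ and $U\succ0$, and radii $r_i>0$, consider

$$\begin{bmatrix}\Xi_\lambda&-G^\top&F^\top\\-G&2HU&UB_q^\top\\F&B_qU&Q\end{bmatrix}\succeq0,\tag{3a}$$

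$$\begin{bmatrix}\Xi_{\pi_i}&G_i^\top\\G_i&r_i^2\end{bmatrix}\succeq0,\qquad i=1,\dots,\nu.\tag{3b}$$

Condition (3b) is omitted if $r_i=\infty$. It implies $|v_i|\le r_i$ on $\mathcal E(Q^{-1})\times\mathcal E(Q_w)$, and for the best $\pi_i$ it is equivalent to this bound.

Let $\bar v_i(h)$ be the largest $r$ such that $q_i'\le1/h$ on $[-r,r]$, with $\bar v_i(1)=\infty$. For tanh, $\bar v(h)=\operatorname{artanh}(h^{-1/2})$. For a setpoint, Proposition 4 of [1] proves validity under (3) with $\pi_i=1/2$ and

$$r_i\le\bar v_i(h_i)-\bar c_i.\tag{4}$$

To recover this form from [1], put $(Q,Z,U)=\gamma_c(Q_c,KQ_c,U_c)$ and $\lambda=1-1/\gamma_c$, and give the two dissipation weights their least restrictive values. There, (1) represents the observer dynamics. The further inequalities that keep a given observer in its own region are affine in $(Q,Z)$ and can be appended to everything below.

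The pairs satisfying (3)–(4) for some $H$ do not form a convex set (Section 6). We ask whether their convex combinations are valid, and how far (4) can be relaxed.

## 3 A shared incremental sector condition

Fix one neuron and drop its index. For $\mathbf v=(v,d)\in\mathbb R^2$, define

$$\mathbf q_c(\mathbf v)=\big(q(c+v)-q(c),\;q'(c+v)\,d\big).$$

The first component drives the error, and the second drives its linearisation. Condition (4) makes each component satisfy a sector inequality. We require only the sum of the two inequalities, and we allow $\mathbf v$ to be divided into parts.

**Definition 1.** Let $\tau>1$. A finite list $(h_j,r_j)_j$, with $h_j\ge1$ and $0<r_j<\infty$, is *$\tau$-admissible* if the following holds. Whenever $|c|\le\bar c$ and $\sum_j|\mathbf v_j|/r_j\le\tau$, there are $\mathbf q_j\in\mathbb R^2$ with

$$\sum_j\mathbf q_j=\mathbf q_c\Big(\sum_j\mathbf v_j\Big),\qquad \mathbf q_j^\top(\mathbf v_j-h_j\mathbf q_j)\ge0\quad\text{for all }j.\tag{5}$$

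The *global list*, whose only entry is $(1,\infty)$, is also called $\tau$-admissible. It always satisfies (5), because $0\le q'\le1$. □

The key fact is that, for tanh, the pairs allowed by (4) can be mixed with no loss.

**Lemma 1.** Let $\sigma=\tanh$. Every finite list with $0<r_j\le\min\{10,\bar v(h_j)-\bar c\}$ for all $j$ is $1.1$-admissible. □

## 4 Controller design

### 4.1 The design conditions

Assign to neuron $i$ a list $(h_{ij},r_{ij})_{j=1}^{J_i}$. Besides $Q\succ0$ and $Z$, introduce rows $G_{ij}$ and scalars $U_{ij},\mu_{ij}\ge0$. Let $\hat G$ stack the rows $G_{ij}$, let $\hat H=\operatorname{diag}(h_{ij})$ and $\hat U=\operatorname{diag}(U_{ij})$, and let $\hat B$ repeat the $i$-th column of $B_q$ exactly $J_i$ times. Consider the LMI problem

$$\begin{bmatrix}\Xi_\lambda&-\hat G^\top&F^\top\\-\hat G&2\hat H\hat U&\hat U\hat B^\top\\F&\hat B\hat U&Q\end{bmatrix}\succeq0,\qquad\sum_jG_{ij}=G_i,\tag{6a}$$

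$$\begin{bmatrix}\Xi_{\pi_i}&[\,G_{i1}^\top\cdots G_{iJ_i}^\top\,]\\ *&\operatorname{diag}_j(\mu_{ij}r_{ij}^2)\end{bmatrix}\succeq0,\qquad\sum_j\mu_{ij}\le1,\tag{6b}$$

for $i=1,\dots,\nu$, where $*$ denotes the symmetric block. Condition (6b) is omitted for neurons with the global list.

**Proposition 2.** Suppose that all lists are $\tau$-admissible and that (6) holds. Then $(Q,Z)$ is valid. More precisely, solutions of (2) starting in $\mathcal E(Q^{-1})$ satisfy $\|z^+\|^2\le\lambda\|z\|^2+(1-\lambda)\|w\|^2$, and any two of them satisfy

$$\|\Delta z(k)\|\le\frac{\tau}{\sqrt{\tau^2-1}}\Big(\rho^k\|\Delta z(0)\|+\sum_{l<k}\rho^{k-1-l}\|\Delta w(l)\|\Big),\tag{7}$$

where $\rho^2=1-(1-\lambda)(1-\tau^{-2})$. □

### 4.2 Main result

Let $\mathcal J$ be a set of neurons with $\sigma_i=\tanh$, possibly all of them. For fixed $\lambda$ and $\pi_i$, let $\mathcal D$ be the set of pairs $(Q,Z)$ that satisfy (3) for some $H$, $U$ and radii with

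$$0<r_i\le\min\{10,\bar v_i(h_i)-\bar c_i\}\ \ (i\in\mathcal J),\qquad(h_i,r_i)=(1,\infty)\ \ (i\notin\mathcal J).$$

**Theorem 3.**

(i) Every pair in the convex hull of $\mathcal D$ is valid and satisfies (7) with $\tau=1.1$.

(ii) Let $0<r_{\min}<10$, $\varrho_j=10/1.05^j$ and $J=\lceil\log(10/r_{\min})/\log1.05\rceil$. Give each $i\in\mathcal J$ the list
$$\big(\coth^2(\bar c_i+\varrho_j),\ \varrho_{j-1}\big)_{j=1}^{J},$$
and give the other neurons the global list. Then every solution of (6) is valid, with $\tau=22/21$. Moreover, every pair in $\mathcal D$ certified with all $r_i\ge r_{\min}$ extends to a solution of (6), whatever its matrix $H$.

(iii) If the bound 10 is deleted from the definition of $\mathcal D$, the midpoint of two pairs in $\mathcal D$ can be invalid. This happens with two states, four tanh neurons, $\bar c_i=0$ and $\pi_i=1/2$. □

The bound 10 follows from (4) whenever $h_i\ge1+10^{-8}$, so it affects only neurons treated globally or almost globally. We do not claim that 10 is the best constant.

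The resulting procedure is to choose $r_{\min}$, fix $\lambda$, and optimise a convex criterion over (6), for example to maximise $\log\det Q$. With $\pi_i=1/2$ as in [1], only the scalar search over $\lambda$ remains. Shorter lists taken from Lemma 1 are equally sound.

The cost is a larger LMI and a slower guaranteed incremental rate. In part (i), $\rho^2\le1-(1-\lambda)/6$, in place of $\lambda$. The estimate of the distance from the nominal solution keeps the parameter $\lambda$.

## 5 The largest locality radius

Lists with one entry already improve on (4). Fix a sigmoid, $h>1$ and $\bar c<\bar v(h)$, and define

$$\mathcal N=\{\mathbf v\in\mathbb R^2:\ \mathbf q_c(\mathbf v)^\top(\mathbf v-h\,\mathbf q_c(\mathbf v))<0\ \text{for some }|c|\le\bar c\},$$

$$R_2=\inf_{\mathcal N}\sqrt{v^2+d^2},\qquad R_1=\inf_{\mathcal N}(|v|+|d|).$$

The set $\mathcal N$ is nonempty because $q'\to1$. Now consider all plants whose neurons have this sigmoid and this $\bar c$. Let $R^\star$ be the supremum of the $r$ such that (3), with $H=hI$, $r_i=r$ and any $\lambda$ and $\pi_i$, always implies validity.

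**Theorem 4.**

(i) Suppose that (3) holds and that, for each neuron with $h_i>1$, we have $\bar c_i<\bar v_i(h_i)$ and $r_i$ is smaller than the corresponding $R_2$. Then $(Q,Z)$ is valid.

(ii) The radii satisfy
$$\bar v(h)-\bar c<R_2\le R^\star\le R_1\le\sqrt2\,R_2.$$

(iii) For $\sigma=\tanh$ and $\bar c=0$,
$$R^\star\sim\sqrt{\bar v(h)}\,\cosh\bar v(h)\quad\text{as }h\to1,\qquad R_2\sim\sqrt2\,\bar v(h)\quad\text{as }h\to\infty.\qquad\square$$

Thus the procedure of [1] can be improved without changing its LMIs, by replacing (4) with $r_i<R_2$. The upper bound in (ii) uses $\pi_i=1$, so it concerns the actual range of the pre-activations. If $\pi_i=1/2$ is imposed, the same example gives the upper bound $\sqrt2R_1$.

## 6 Examples

In both examples $\sigma=\tanh$, $c=0$ and $|w|\le1$. Condition (3a) is checked through its equivalent form (9) in the Appendix.

**An average that no $H$ certifies.** Let $z^+=(10q(u_1)+10q(u_2)+w)/79$, with $Q=1$, $\lambda=78/79$ and $\pi_i=1/2$. Take $K=(1,7)^\top$, $H=\operatorname{diag}(5/4,1)$ and radii $(\sqrt2,7\sqrt2)$. Condition (4) holds because $\tanh^2\sqrt2<4/5$. In the variables of (9),

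$$79z^+=39z+4\phi_1+35(\phi_2/7)+w.$$

Jensen's inequality gives (9) with $s_1=4/79$ and $s_2=5/553$. Hence this design belongs to $\mathcal D$, and by symmetry so does the one with $K=(7,1)^\top$.

By Theorem 3, $K=(4,4)^\top$ gives δISS on $[-1,1]$. Its closed-loop derivative at $z=1$ is $(80/79)\tanh^24>1$. The loop is therefore not a contraction in any norm on this interval, which (3)–(4) would force it to be.

**An unstable plant with a bounded actuator.** Let $0<\varepsilon<1$ and

$$z^+=(1+\varepsilon/2)z+\tanh u+(\varepsilon r/2)w,\qquad u=-z.$$

Take $Q=r^2$, $\pi=1$, $1/h=1-\varepsilon$ and $\lambda=1-\varepsilon/2$. Then $z^+=\frac12z-\frac{1-\varepsilon}2\phi+\frac\varepsilon2rw$, and Jensen's inequality again gives (9). Theorem 4 proves δISS on $[-r,r]$ for every $r<R_2$, where $R_2\sim\sqrt{\log(1/\varepsilon)/(2\varepsilon)}$ as $\varepsilon\to0$. The derivative of the closed loop already exceeds one beyond $|z|\sim\frac12\log(1/\varepsilon)$.

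## 7 Conclusions

For tanh neurons with locality radii between $r_{\min}$ and 10, the search over sector parameters in regional δISS controller design can be replaced by one LMI problem for each decay parameter. The same argument enlarges the admissible radius for every sigmoid, to within $\sqrt2$ of the best possible value. The search over the observer's own sector parameters is not addressed here. The exact value of $R^\star$ and the largest constant that can replace 10 also remain open.

## References

[1] D. Ravasio, A. La Bella, M. Farina, A. Ballarino. Recurrent neural network-based robust control systems with regional properties and application to MPC design. arXiv:2506.20334, 2025.

[2] A. La Bella, M. Farina, W. D'Amico, L. Zaccarian. Regional stability conditions for recurrent neural network-based control systems. arXiv:2409.15792, 2024.

[3] W. D'Amico, A. La Bella, M. Farina. An incremental input-to-state stability condition for a generic class of recurrent neural networks. arXiv:2210.09721, 2022.

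[4] D. Ravasio et al. Development of a velocity form for a class of RNNs, with application to offset-free nonlinear MPC design. arXiv:2511.15889, 2025.

[5] A. Gokhale, A. V. Proskurnikov, Y. Kawano, F. Bullo. Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119, 2026.

[6] J. M. Gomes da Silva Jr., S. Tarbouriech. Antiwindup design with guaranteed regions of stability: an LMI-based approach. *IEEE Trans. Automat. Control* 50, 2005.

[7] T. Hu, B. Huang, Z. Lin. Absolute stability with a generalized sector condition. *IEEE Trans. Automat. Control* 49, 2004.

[8] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89, 1998.

[9] F. Forni, R. Sepulchre. A differential Lyapunov framework for contraction analysis. *IEEE Trans. Automat. Control* 59, 2014.

[10] A. Yu. Pogromsky, A. S. Matveev. A non-quadratic criterion for stability of forced oscillations. *Systems Control Lett.* 62, 2013.

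[11] S. Waitman et al. Incremental stability of Lur'e systems through piecewise-affine approximations. arXiv:1611.08327, 2016.

[12] C. J. Earle, R. S. Hamilton. A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* 16, 1970.

## Appendix: Proof of the main results

We first record the standard dissipation form of (3a).

**Lemma 5.** Let $Q\succ0$, let $U\succeq0$ be diagonal, and suppose that (3a) holds. Then $G_i=0$ whenever $U_i=0$. Moreover, for all $\zeta=(Q^{-1}z,w)$ and all $p$ with $p_i=0$ whenever $U_i=0$,

$$\|F\zeta+B_qp\|^2\le\lambda\|z\|^2+(1-\lambda)\|w\|^2-2\sum_{U_i>0}U_i^{-1}p_i(G_i\zeta-h_ip_i).\tag{8}$$

If $U\succ0$, then (8) is equivalent to (3a). □

**Proof of Lemma 5.** A zero diagonal entry of a positive semidefinite matrix forces a zero row, which gives the first claim. For the rest, take the Schur complement with respect to the last block $Q$, and evaluate it at the vector formed by $\zeta$ and the entries $p_i/U_i$, read as zero when $U_i=0$. □

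Put $v=G\zeta$, $p_i=(v_i+\phi_i)/(2h_i)$, $z^+=F\zeta+B_qp$ and $s_i=1/(2h_iU_i)$. It follows that (3a) holds for some $U\succ0$ exactly when there are $s_i>0$ such that, for all $z,w,\phi$,

$$\|z^+\|^2+\sum_is_i(v_i^2-\phi_i^2)\le\lambda\|z\|^2+(1-\lambda)\|w\|^2.\tag{9}$$

### Proof of Lemma 1

Set $\tau=1.1$ and $T=q'=\tanh^2$. Since $q$ is odd, we may assume $0\le c\le\bar c$. The proof has five steps:

1. Construct a convex function $\psi$.
2. Reduce the lemma to a scalar inequality involving $\psi$.
3. Reduce that inequality to the case $v>0$.
4. Prove it for small $v$.
5. Prove it for large $v$.

*Step 1.* For $x\ge0$ let $g(x)=x\operatorname{sech}^2(c+x)$, so that

$$g'(x)=\operatorname{sech}^2(c+x)\,\big(1-2x\tanh(c+x)\big).$$

The function $g$ has a unique maximiser $x_0$. With $y_0=c+x_0$ and $t=\tanh y_0$, we have $2x_0t=1$ and $g_0:=g(x_0)=(1-t^2)/(2t)$. The positive root of $2x\tanh x=1$ lies in $(0.77,0.78)$, and $2x_0\tanh x_0\le1\le2y_0\tanh y_0$. Therefore

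$$x_0<0.78,\qquad y_0>0.77,\qquad 1/t<1.56,\qquad t>0.64.\tag{10}$$

Define

$$\Omega(x)=\min\{g(\min\{x,x_0\}),\ g_0(11-x)/10\},\qquad\psi(x)=x-\Omega(x).$$

On $[0,x_0]$, $g'$ is a product of nonnegative decreasing functions, so $\Omega$ is concave. Hence $\psi$ is convex. Also $\psi(0)=0$ and $\psi(x)\ge xT(c)\ge0$, so $\psi$ is nondecreasing.

For $x\ge1$ we have $g'/g\le1-2\tanh1<-1/2$. Thus on $[1,10]$,

$$g(x)\le g_0e^{-(x-1)/2}\le g_0(11-x)/10,$$

where the last inequality follows by convexity from the endpoints. Consequently $\Omega\ge g$ on $[0,10]$, and every entry of the list satisfies

$$\psi(r_j)\le r_jT(c+r_j)\le r_j/h_j.\tag{11}$$

*Step 2.* Let $\mathbf v=\sum_j\mathbf v_j$ and $\mathbf q=\mathbf q_c(\mathbf v)$. If $\mathbf q=0$, take all $\mathbf q_j=0$. Otherwise put $m=|\mathbf q|$, $\mathbf n=\mathbf q/m$ and $\ell=\mathbf n^\top\mathbf v$. Since $0\le T\le1$, we have $m\le\ell$. We will prove

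$$m\le\tau\psi(\ell/\tau),\qquad\text{equivalently}\qquad\ell-m\ge\tau\Omega(\ell/\tau).\tag{12}$$

To see that this suffices, let $\ell_j=\max\{0,\mathbf n^\top\mathbf v_j\}$. Then $\sum_j\ell_j\ge\ell$, and the weights $\ell_j/(\tau r_j)$ sum to at most one. By (12), Jensen's inequality and (11),

$$m\le\tau\psi\Big(\sum_j\frac{\ell_j}{\tau r_j}\,r_j\Big)\le\sum_j\frac{\ell_j}{r_j}\psi(r_j)\le\sum_j\frac{\ell_j}{h_j}.$$

We can therefore write $m=\sum_jm_j$ with $0\le m_j\le\ell_j/h_j$. The vectors $\mathbf q_j=m_j\mathbf n$ satisfy (5).

*Step 3.* Let $y=|c+v|$. If $y\le c$, all slopes involved are at most $T(c)$, so $m\le T(c)\ell$ and (12) holds.

Suppose $y>c$. Put $\beta=T(y)$ and $p=|q(c+v)-q(c)|$. Then $m^2=p^2+\beta^2d^2$, and

$$m\ell=p|v|+\beta d^2=p\,(|v|-p/\beta)+m^2/\beta.\tag{13}$$

The factors $p$ and $|v|-p/\beta$ are the integrals of $T$ and $1-T/\beta$ over $[c,y]$ if $v>0$, and over $[-y,c]$ if $v<0$. Both integrands are even and nonnegative on $[-y,y]$, so both factors are no larger in the first case.

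Hence we may replace a negative $v$ by $y-c$, and adjust $d$ to preserve $m$, without increasing $\ell$. Since $\psi$ is nondecreasing, it remains to treat $v=y-c>0$.

*Step 4.* We claim that $m/\ell\le T(c+\ell/\tau)$.

Let $\chi(\xi)=T(c+\xi v)/\beta$. The function $T'(x)/x=2\operatorname{sech}^2x\,\tanh x/x$ decreases for $x>0$, and hence so does $T'(c+x)/x$. Thus $\chi$ is a concave function of $\xi^2$. Since $\chi(0)\ge0$ and $\chi(1)=1$, on $[0,1)$ we obtain

$$\chi(\xi)\ge\xi^2,\qquad\frac{1-\chi(\xi)}{1-\xi^2}\ \text{ is nonincreasing}.\tag{14}$$

Put $a=p/(\beta v)=\int_0^1\chi\in[1/3,1)$, $b=m/(\beta\ell)$ and $\kappa=\ell/v$. The ratio $m/\ell$ is a weighted mean of $p/v$ and $\beta$, so $b\ge a$. Equation (13) becomes

$$\kappa^2b(1-b)=a(1-a),\tag{15}$$

and in particular $b<1$.

Suppose the claim fails, that is, $b>\chi(\kappa/\tau)$. Then $\kappa<\tau$, and (14) gives $\kappa^2<\tau^2b$. Hence

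$$a(1-a)<\tau^2b^2(1-b)\le4\tau^2/27<3/16,$$

which forces $a>3/4$. Since $b\ge a$, equation (15) now gives $\kappa\ge1$, so $b>\chi(1/\tau)$. For $\xi\le1/2$, (14) yields

$$1-\chi(\xi)\ge\frac{3/4}{1-\tau^{-2}}\big(1-\chi(1/\tau)\big)>4(1-b).$$

Integration gives $1-a>2(1-b)$. Therefore $a(1-a)>\frac32(1-b)>\kappa^2b(1-b)$, contradicting (15). This proves the claim.

If $y\le y_0$, we also have $m/\ell\le\beta\le T(c+x_0)$. With $x=\min\{\ell/\tau,x_0\}$, it follows that

$$\ell-m\ge\ell\operatorname{sech}^2(c+x)\ge\tau g(x)\ge\tau\Omega(\ell/\tau),$$

which is (12).

*Step 5.* Let $y=y_0+s$ with $s>0$. Since $m\le\ell$, it suffices to show

$$(\ell-m)/g_0\ge\min\{1.1,\ 1.21-m/10\}.\tag{16}$$

Equation (13) gives

$$m(\ell-m)/g_0=pS+E(m^2-p^2),\tag{17}$$

where, by the addition formulas,

$$S=\frac{\tanh y-\tanh c}{g_0}=\frac{2t\tanh x_0}{1-t\tanh x_0}+\frac{2t\tanh s}{1+t\tanh s},$$

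$$E=\frac1{g_0\sinh^2y}=\frac{2t}{(t\cosh s+\sinh s)^2}.$$

We bound $S$, $E$ and $p$ from below. By (10), $t\tanh x_0=\tanh x_0/(2x_0)>0.418$, so

$$S\ge1.43+\frac{1.28\tanh s}{1+0.64\tanh s}.$$

The quantity $t\cosh s+\sinh s$ is at most $te^{s/t}$ and at most $(1+t)e^s/2$. Hence

$$E\ge(2/t)e^{-3.12s},\qquad E\ge1.9e^{-2s}.$$

The first inequality in (14), applied with $v=x_0$, gives $\int_c^{y_0}T\ge x_0t^2/3=t/6>0.1$. Also, $\int_0^s(3/4-T(0.77+x))\,dx$ is largest when $0.77+s=\operatorname{arcosh}2$, where it is below $0.083$. Therefore

$$p\ge t/6+t^2s,\qquad p\ge3s/4.$$

Now take any lower bounds $0<p_*\le p$, $1.1\le S_*\le S$ and $0<E_*\le E$. Since $p\le m$, the right side of (17) is at least $pS_*+E_*(m^2-p^2)$. This expression is concave in $p\in[p_*,m]$, so it is at least

$$\min\{mS_*,\ X+E_*m^2\},\qquad X=p_*(S_*-p_*E_*).$$

By the arithmetic–geometric mean inequality, (16) follows if either

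$$4XE_*\ge1.21\qquad\text{or}\qquad4X(E_*+0.1)\ge1.21^2=1.4641.$$

We verify one of these in each of three ranges.

- **$s\le0.35$.** We have $pE\ge\frac13(1+3.84s)e^{-3.12s}$. This bound is log-concave and exceeds $0.26$ at both endpoints. Take $E_*=E$, $p_*=0.26/E$ and $S_*=1.43$. Then $4XE_*=4(0.26)(1.17)>1.21$.

- **$0.35\le s\le1$.** Take $p_*=3s/4$, $E_*=1.9e^{-2s}$ and $S_*=1.78$. Then $p_*E_*<0.27$. The function $p_*(E_*+0.1)$ is concave here and exceeds $0.26$ at both endpoints. Thus $4X(E_*+0.1)>4(1.51)(0.26)>1.57$.

- **$s\ge1$.** Keep the same $p_*$ and $E_*$, and take $S_*=2.08$. Then $p_*E_*<0.2$. The function $p_*(E_*+0.1)$ is convex here. At $s=2$ it exceeds $0.202$ and has slope in $(-0.004,0)$, so it exceeds $0.199$ on $[1,2.7]$. For $s\ge2.7$ it exceeds $0.075s>0.2$. Thus $4X(E_*+0.1)>4(1.88)(0.199)>1.49$.

This proves (12) in all cases. □

### Proof of Proposition 2

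We first prove a joint inequality for the system and its linearisation, then derive a contracting metric, and finally integrate.

*Step 1.* Fix a time instant. Let $\delta z^+$ be the derivative of the right side of (2) at $(z,w)$ in the direction $(\delta z,\delta w)$. Assume

$$\|z\|^2+\|\delta z\|^2\le\tau^2,\qquad\|w\|^2+\|\delta w\|^2\le\tau^2.$$

Put $\zeta=(Q^{-1}z,w)$, $\delta\zeta=(Q^{-1}\delta z,\delta w)$ and $\mathbf v_{ij}=(G_{ij}\zeta,G_{ij}\delta\zeta)$.

Consider a neuron whose list is not global. In (6b), $\mu_{ij}=0$ forces $G_{ij}=0$, and a Schur complement gives

$$\sum_{j:\,\mu_{ij}>0}\frac{|\mathbf v_{ij}|^2}{\mu_{ij}r_{ij}^2}\le\zeta^\top\Xi_{\pi_i}\zeta+\delta\zeta^\top\Xi_{\pi_i}\delta\zeta\le\tau^2.$$

By the Cauchy–Schwarz inequality, $\sum_j|\mathbf v_{ij}|/r_{ij}\le\tau$.

Thus every neuron has vectors $\mathbf q_{ij}=(p_{ij},\delta p_{ij})$ satisfying (5). If $U_{ij}=0$, then $\mathbf v_{ij}=0$, and (5) forces $\mathbf q_{ij}=0$. Since $\sum_jG_{ij}=G_i$,

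$$z^+=F\zeta+\hat Bp,\qquad\delta z^+=F\delta\zeta+\hat B\,\delta p.$$

Apply Lemma 5 to the matrix in (6a), once with $(\zeta,p)$ and once with $(\delta\zeta,\delta p)$, and add the results. The sector terms combine into those of (5), which are nonnegative. Hence

$$\|z^+\|^2+\|\delta z^+\|^2\le\lambda(\|z\|^2+\|\delta z\|^2)+(1-\lambda)(\|w\|^2+\|\delta w\|^2).\tag{18}$$

The argument is pointwise, so no regularity of the splitting in (5) is needed.

*Step 2.* Taking $\delta z=0$ and $\delta w=0$ in (18) proves the first estimate of the proposition, and shows that $\mathcal E(Q^{-1})$ is RPI. On this set define

$$V(z,\delta z)=\frac{\|\delta z\|}{\sqrt{\tau^2-\|z\|^2}}.$$

Let $\|w\|\le1$. If $\delta w=0$ and $V(z,\delta z)=1$, the right side of (18) is at most $\lambda\tau^2+1-\lambda=\rho^2\tau^2$. Therefore $V(z^+,\delta z^+)\le\rho$. If instead $\delta z=0$ and $\|\delta w\|^2=\tau^2-1$, the right side is at most $\tau^2$, so $V(z^+,\delta z^+)\le1$.

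Since $\delta z^+$ is linear in $(\delta z,\delta w)$, for all directions we obtain

$$V(z^+,\delta z^+)\le\rho V(z,\delta z)+\frac{\|\delta w\|}{\sqrt{\tau^2-1}}.\tag{19}$$

*Step 3.* Join the two initial states, and the two disturbance sequences, by segments with parameter $\theta\in[0,1]$. All the corresponding solutions $z_\theta$ remain in $\mathcal E(Q^{-1})$. Iterate (19) with $\delta z=\partial_\theta z_\theta$ and $\delta w=\Delta w$, and use

$$\|\delta z\|/\tau\le V(z,\delta z)\le\|\delta z\|/\sqrt{\tau^2-1}.$$

Integrating over $\theta$ gives (7). □

### Proof of Theorem 3

A solution of (3) extends to a solution of (6) whenever each list has an entry with $h_{ij}\ge h_i$ and $r_{ij}\ge r_i$. Indeed, give that entry $(G_{ij},U_{ij},\mu_{ij})=(G_i,U_i,1)$, and give all other entries zero.

*(i)* Given finitely many pairs in $\mathcal D$, let the list of each $i\in\mathcal J$ consist of their values $(h_i,r_i)$, and give the other neurons the global list. By Lemma 1 the lists are $1.1$-admissible. All the pairs extend to solutions of the same convex problem (6), so their convex combinations do too. Proposition 2 applies.

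*(ii)* By Lemma 1, the list $(\coth^2(\bar c_i+\varrho_j),\varrho_j)_j$ is $1.1$-admissible. Multiplying its radii by $1.05$ gives the stated list, which is therefore $(22/21)$-admissible. Proposition 2 gives validity.

If $r_{\min}\le r_i\le10$, choose $j$ with $\varrho_j\le r_i\le\varrho_{j-1}$. By (4),

$$h_i\le\coth^2(\bar c_i+r_i)\le\coth^2(\bar c_i+\varrho_j).$$

The opening observation then gives the extension.

*(iii)* For large $b$, put $\alpha=b^3$, $\eta=b^{-4}$, $\lambda=1-\eta$ and $M=\alpha+4/5$. Consider

$$z_1^+=\frac{\sqrt\lambda}{2M}\big(q(u_1)-q(u_2)+q(u_3)-q(u_4)\big),\qquad z_2^+=(1-2\eta)z_2+\eta w,$$

with $|w|\le1$ and $Q=I$. The first design is

$$u_{1,2}=bz_2\pm\alpha z_1,\qquad u_{3,4}=\pm z_1,\qquad H=\operatorname{diag}(1,1,5/4,5/4).$$

Conditions (3b) and (4) hold with $r_3=r_4=\sqrt2$ and large finite $r_1,r_2$. In the variables of (9),

$$\frac{z_1^+}{\sqrt\lambda}=\frac{z_1}2+\frac{\alpha}{4M}\Big(\frac{\phi_1}\alpha-\frac{\phi_2}\alpha\Big)+\frac{\phi_3-\phi_4}{5M}.$$

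This is a convex combination of $z_1$, $\phi_1/\alpha$, $-\phi_2/\alpha$, $\phi_3$ and $-\phi_4$. With $s_1=s_2=\lambda/(4M\alpha)$ and $s_3=s_4=\lambda/(5M)$, we obtain

$$(z_1^+)^2\le\frac\lambda2z_1^2+\sum_is_i\phi_i^2,\qquad\sum_is_iv_i^2\le\frac\lambda2z_1^2+\eta z_2^2.$$

Together with $(z_2^+)^2\le(1-2\eta)z_2^2+\eta w^2$, these inequalities give (9). The second design exchanges neurons $(1,2)$ with $(3,4)$.

Under the averaged gain and $w\equiv1$, the point $(0,1/2)$ is an equilibrium in the interior of $\mathcal E(I)$. Its Jacobian is diagonal, with first entry

$$\sqrt{1-\eta}\;\frac{\alpha+1}{\alpha+4/5}\,\tanh^2(b/4)=1+\tfrac15b^{-3}+O(b^{-4})>1.$$

The equilibrium is unstable, which excludes δISS. □

### Proof of Theorem 4

*(i)* If $r<R_2$, the definition of $\mathcal N$ shows that the list with the single entry $(h,r)$ is $\tau$-admissible for $1<\tau<R_2/r$. Use the global list where $h_i=1$, choose a common $\tau$, and apply Proposition 2.

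*(ii)* Part (i) gives $R_2\le R^\star$, and comparison of the two norms gives $R_1\le\sqrt2R_2$.

Suppose $(v,d)\in\mathcal N$ with offset $c$. Then $q'(c+v)>1/h$. Otherwise Assumption 1 would give $q'\le1/h$ on the whole segment from $c$ to $c+v$, and both sector terms would be nonnegative. In particular $|v|>\bar v(h)-\bar c$.

If $R_2=\bar v(h)-\bar c$, a minimising sequence would have a limit $(v,0)$, with offset $c$ and $|v|=\bar v(h)-\bar c$. At this limit, $p=q(c+v)-q(c)$ would satisfy $p(v-hp)\le0$. But Assumption 1 gives $0<p/v<1/h$. This contradiction proves the strict inequality.

It remains to show $R^\star\le R_1$. Take $(v,d)\in\mathcal N$ with offset $c$. The set is open and symmetric in $d$, so it suffices to consider $d>0$. We construct an invalid solution of (3) with $r=|v|+d$.

Let $\phi(s)=2h[q(c+s)-q(c)]-s$. Then $\phi'(v)>1$, and membership in $\mathcal N$ allows us to choose $\kappa$ with

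$$\max\{0,\ v^2-\phi(v)^2\}<\kappa<d^2(\phi'(v)^2-1).$$

Put

$$\mu=\frac{|v|}r,\qquad\alpha=\frac d{\sqrt{1-\mu}},\qquad\beta=\frac v{\sqrt\mu},\qquad\lambda=1-\frac{t\kappa}{1-\mu},$$

where $t>0$ is small enough that $\lambda>tr^2$. Note that $\alpha^2+\beta^2=r^2$.

Take $Q=I_2$, $Q_w=1$ and two neurons with $v_{1,2}=\beta z_2\pm\alpha z_1$. Then (3b) holds with $\pi_i=1$ and $r_i=r$. Define

$$Y_1=\Big(\sqrt{\lambda-t\alpha^2}\,z_1,\ \sqrt t\,\frac{\phi_1-\phi_2}2\Big),$$

$$Y_2=\Big(\sqrt{\lambda-t\beta^2}\,z_2,\ \sqrt{1-\lambda}\,w,\ \sqrt t\,\frac{\phi_1+\phi_2}2\Big).$$

For all $z,w,\phi_1,\phi_2$,

$$|Y_1|^2+|Y_2|^2+\frac t2\sum_i(v_i^2-\phi_i^2)=\lambda|z|^2+(1-\lambda)w^2.$$

Hence the dynamics $z_l^+=e_l^\top Y_l$, $l=1,2$, satisfies (9) for any constant vectors with $|e_l|\le1$.

With $\phi_i=\phi(v_i)$, this dynamics has the form (2). It comes from a plant (1) with scalar input, $K=0$, $\bar x=0$, $\bar u=1$, $\tilde B=(c,c)^\top$ and $B=-B_qq(\tilde B)$.

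At $z=(0,\sqrt\mu)$ and $w=1$, both pre-activation errors equal $v$. There $Y_1=0$, and

$$|Y_2|^2=\mu+t\big(\kappa-v^2+\phi(v)^2\big)>\mu,$$

$$|\partial_{z_1}Y_1|^2=1+\frac t{1-\mu}\big(d^2(\phi'(v)^2-1)-\kappa\big)>1.$$

Choose $e_2$ so that $e_2^\top Y_2=\sqrt\mu$ at this point, and let $e_1$ be the unit vector along $\partial_{z_1}Y_1$. The point is then an interior equilibrium for $w\equiv1$. Its Jacobian is diagonal with an entry greater than one, so the pair is invalid. The same example satisfies (3) for every larger radius. Taking the infimum over $(v,d)$ proves $R^\star\le R_1$.

*(iii)* Write $\bar v=\bar v(h)$ and $\varepsilon=1-1/h=\operatorname{sech}^2\bar v$. By symmetry, take $v>0$. Membership in $\mathcal N$ reads

$$(v-\tanh v)(\tanh v-\varepsilon v)<\tanh^2v\,(\varepsilon-\operatorname{sech}^2v)\,d^2,\tag{20}$$

and it forces $v>\bar v$.

Let $\varepsilon\to0$, so that $\bar v\sim\frac12\log(1/\varepsilon)$. If $v\le\varepsilon^{-2/3}$, then (20) gives

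$$\varepsilon d^2>(\bar v-1)(\tanh\bar v-\varepsilon^{1/3})=(1-o(1))\bar v.$$

If $v>\varepsilon^{-2/3}$, then $v^2>\bar v/\varepsilon$ for small $\varepsilon$. In both cases, $R_2\ge(1-o(1))\sqrt{\bar v/\varepsilon}$.

Conversely, at $v=\bar v+\sqrt{\bar v}$ we have $\operatorname{sech}^2v=o(\varepsilon)$. Thus (20) holds for some $d=(1+o(1))\sqrt{\bar v/\varepsilon}$, and $v=o(d)$. Hence $R_1\le(1+o(1))\sqrt{\bar v/\varepsilon}$. By (ii), $R^\star\sim\sqrt{\bar v/\varepsilon}=\sqrt{\bar v}\cosh\bar v$.

Finally, let $h\to\infty$, and put $a=hv^2$ and $b=hd^2$. Points of $\mathcal N$ have $a>h\bar v^2\ge1$. On compact subsets of $\{a\ge1,\ b\ge0\}$, the function $h\,\mathbf q_0^\top(\mathbf v-h\mathbf q_0)/v^2$ converges uniformly to

$$\frac a3\Big(1-\frac a3\Big)+(1-a)b=\frac29(2a-3)^2+(a-1)(2-a-b).$$

This limit is positive when $a\ge1$ and $a+b<2$, and negative when $a=3/2$ and $b>1/2$. Therefore $hR_2^2\to2$. Since $h\bar v^2\to1$, we conclude that $R_2\sim\sqrt2\,\bar v$. □
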